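\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{definition}{{\bf Definition}}

\title{Strong support monotonicity without population increase is
incompatible with perfect representation and with EJR+}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study whether an approval-based multi-winner voting rule can be
representative and also keep a set of winners elected when a voter adds
that set to her ballot. S\'anchez-Fern\'andez and Fisteus proved that
perfect representation conflicts with the analogous axiom for new voters,
and left the case of a fixed electorate open. We show that perfect
representation is compatible with this axiom exactly when the committee
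size $k$ is at most two. We then prove that the axiom is incompatible with
EJR+, a standard requirement that can be met in every election. There is
a constant $K<10^{25}$ such that this holds for all $k\ge K$, even if
groups may receive $\lfloor k/K\rfloor$ fewer representatives than EJR+
grants them. Both impossibilities allow ties and need no symmetry or
efficiency assumption. In contrast, extended justified representation
(EJR) becomes compatible with the axiom if it is relaxed by one seat and
ties are allowed. The case of exact EJR is not settled here.
\end{abstract}

\section{Introduction}

Parliaments, shortlists and catalogues of products are all obtained by
choosing a fixed number of alternatives on behalf of a group of agents. A
rule used for such a choice is usually expected to do two things. It
should give large groups of voters their share of the seats, and it
should not penalize winning candidates for gaining support.

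For approval ballots, the first expectation has been formalized by
extended justified representation (EJR) \citep{aziz}, by its
strengthening EJR+ \citep{bp}, and by perfect representation (PR)
\citep{pjr}. The second was formalized by \citet{sf}, whose strong support
monotonicity axioms require that a set $G$ of winners stays elected when
it receives one more vote. The vote may come from a new voter (support
monotonicity with population increase, SMWPI) or from a voter who adds $G$
to her ballot (support monotonicity without population increase, SMWOPI).
They proved, with an election for three seats, that no rule satisfies PR
and strong SMWPI. They obtained no impossibility for strong SMWOPI, and
asked whether it can be combined with PR or with the justified
representation axioms.

In this paper we prove the following results.

\begin{itemize}

\item
{\bf Perfect representation}. For every committee size $k\ge3$, no rule
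satisfies PR and strong SMWOPI (Theorem~\ref{th:cycle}). This answers the
question for PR. The conflict remains if $G$ has only two members, and if
PR is weakened to the demand that every voter approves of some winner
whenever perfect representation is possible. For each of the two strong
axioms, the committee sizes at which it is compatible with PR are exactly
$k=1$ and $k=2$ (Theorem~\ref{th:threshold}).

\item
{\bf EJR+}. No rule satisfies EJR+ and strong SMWOPI. More precisely,
there is a constant $K<10^{25}$ such that, for every $k\ge K$, the
conflict remains even if we tolerate a loss of $\lfloor k/K\rfloor$ seats
for each group (Theorem~\ref{th:main}). The known incompatibility with PR
has limited practical reach, because PR is NP-hard to achieve. EJR+ can be
achieved in polynomial time, and it is compatible with strong SMWPI.

\item
{\bf EJR up to one seat}. If EJR is relaxed by a single seat, then a rule
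with ties satisfies it together with both strong axioms, and one of its
winning committees can be found in polynomial time
(Theorem~\ref{th:one}). This simple observation explains why our proof for
EJR+ does not carry over to EJR. We do not decide whether exact EJR is
compatible with strong SMWOPI.

\end{itemize}

We first recall the axioms and give the two positive results. The
impossibility theorems follow in Section~\ref{sec:comp}. We close with a
discussion of related work and of the questions that remain.

\section{Preliminaries}

An election $\mathcal{E}=(N,C,\mathcal{A},k)$ has a set $N$ of $n$ voters,
a set $C$ of candidates, a ballot profile $\mathcal{A}=(A_i)_{i\in N}$
with $A_i\subseteq C$, and a committee size $k$ with $1\le k\le |C|$. A
committee is a set of $k$ candidates. A rule $R$ assigns to each election
a non-empty set $R(\mathcal{E})$ of winning committees. When a statement
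fixes $k$, the rule only needs to be defined for that committee size. We
write $N_c$ for the set of voters who approve of candidate $c$. A
committee $W$ {\em covers} voter $i$ if $A_i\cap W\ne\emptyset$.

\begin{definition}
Suppose that $k$ divides $n$. A committee provides {\em perfect
representation} (PR) if every voter can be assigned to a member that she
approves of, in such a way that each member receives $n/k$ voters. A rule
satisfies PR if all its winning committees provide PR in every election in
which some committee does.
\end{definition}

\begin{definition}
Let $t\ge0$ be an integer. A committee $W$ provides {\em EJR up to $t$
seats} if, for every $\ell\in\{1,\ldots,k\}$ and every $S\subseteq N$ with
$|S|\ge \ell n/k$ and $|\bigcap_{i\in S}A_i|\ge\ell$, some $i\in S$ has
$|A_i\cap W|\ge\ell-t$.

It provides {\em EJR+ up to $t$ seats} if, for every $c\notin W$, every
$\ell\in\{1,\ldots,k\}$ and every $S\subseteq N_c$ with $|S|\ge\ell n/k$,
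some $i\in S$ has $|A_i\cap W|\ge\ell-t$.

For $t=0$ these are EJR and EJR+. A rule satisfies one of these axioms if
all its winning committees provide it.
\end{definition}

\citet{bp} prove that EJR+ implies EJR, that every election has a
committee that provides EJR+, and that one can be computed in polynomial
time. They also prove that Proportional Approval Voting (PAV) satisfies
EJR+.

\section{Support monotonicity}

Let $G$ be a non-empty set of at most $k$ candidates. The election
$\mathcal{E}_{\Delta G}$ is obtained from $\mathcal{E}$ by adding a voter
with ballot $G$. For a voter $i$ with $A_i\cap G=\emptyset$, the election
$\mathcal{E}_{i+G}$ is obtained by replacing $A_i$ with $A_i\cup G$. The
following axioms are due to \citet{sf}.

\begin{definition}
\label{def:sm}
Consider these conditions on two elections $\mathcal{E}$ and
$\mathcal{E}'$:
\begin{enumerate}
\item[(i)] if some committee in $R(\mathcal{E})$ contains $G$, then some
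committee in $R(\mathcal{E}')$ contains $G$;
\item[(ii)] if every committee in $R(\mathcal{E})$ contains $G$, then
every committee in $R(\mathcal{E}')$ contains $G$.
\end{enumerate}
A rule $R$ satisfies {\em strong SMWPI} if both conditions always hold for
$\mathcal{E}'=\mathcal{E}_{\Delta G}$, and {\em strong SMWOPI} if both
always hold for $\mathcal{E}'=\mathcal{E}_{i+G}$. In the {\em weak}
versions, the committees in $R(\mathcal{E}')$ only have to intersect $G$.
\end{definition}

In each condition of the strong axioms the conclusion has the same form as
the hypothesis. Hence each condition can be iterated, and it still applies
when several voters give their support to the same set $G$.

Our first rule is a refinement of the Chamberlin--Courant rule.

\begin{theorem}
\label{th:two}
For $k\le2$ there is a rule that satisfies PR, strong SMWPI and strong
SMWOPI.
\end{theorem}

\begin{proof}
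Give each committee $W$ the score
\[
\sigma(W)=\Big(\,\big|\textstyle\bigcup_{c\in W}N_c\big|,\
\min_{c\in W}|N_c|\Big),
\]
and let the rule output all committees whose score is lexicographically
largest.

Suppose that some committee provides PR. Then every winning committee
covers all voters, and each of its members has at least $n/k$ supporters.
For $k=1$ this is PR. For a winning committee $\{a,b\}$, at most
$n-|N_b|\le n/2$ voters approve of $a$ but not of $b$, and symmetrically.
The other voters approve of both, so they can be divided between $a$ and
$b$ to give $n/2$ voters to each.

Now let $\mathcal{E}'$ be $\mathcal{E}_{\Delta G}$ or $\mathcal{E}_{i+G}$.
Let $W\supseteq G$ be winning in $\mathcal{E}$, and let $W'$ be a
committee that does not contain $G$. We claim that, from $\mathcal{E}$ to
$\mathcal{E}'$, each coordinate of $\sigma(W)$ grows at least as much as
the same coordinate of $\sigma(W')$. If $G=W$, then both coordinates of
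$\sigma(W)$ grow by one, and no coordinate of any score grows by more. If
$G\ne W$, then $G$ consists of one candidate, who is not in $W'$. In that
case $\sigma(W')$ does not change and the coordinates of $\sigma(W)$ do
not decrease.

Thus $W$ scores at least as much as every such $W'$ in $\mathcal{E}'$,
which gives (i). If all winning committees of $\mathcal{E}$ contain $G$,
the comparison is strict in $\mathcal{E}$ and stays strict in
$\mathcal{E}'$, which gives (ii).
\end{proof}

The second rule works for all committee sizes, at the price of one seat.

\begin{theorem}
\label{th:one}
There is a rule that satisfies EJR up to one seat, strong SMWPI and strong
SMWOPI. Finding one of its winning committees, and testing whether a given
committee wins, take polynomial time.
\end{theorem}

\begin{proof}
Call $c\notin W$ a {\em witness} against $W$ if, for some
$\ell\in\{1,\ldots,k\}$, at least $\ell n/k$ voters $i\in N_c$ have
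$|A_i\cap W|<\ell$. Let the rule output all committees with at most one
witness. Witnesses are found by counting, and a committee that provides
EJR+ has none. So the rule is well defined and the claims on running time
hold.

Let $W$ be winning, and let $S$ be a set of at least $\ell n/k$ voters
with at least $\ell$ commonly approved candidates. If at most one of these
candidates is outside $W$, then each voter in $S$ approves of at least
$\ell-1$ members of $W$. Otherwise one of those outside $W$ is not a
witness, and some voter in $S$ approves of at least $\ell$ members of $W$.

Let $G\subseteq W$. Passing to $\mathcal{E}_{\Delta G}$ or
$\mathcal{E}_{i+G}$ does not change $N_c$ for $c\notin W$, and it
decreases neither $n/k$ nor any of the numbers $|A_j\cap W|$. No new
witness appears, so (i) holds. Condition (ii) is trivial if $|C|=k$. If
$|C|>k$, take any candidate $c$ and a committee that provides EJR+ in the
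election with $c$ deleted. Its only possible witness in $\mathcal{E}$ is
$c$, so it wins. Hence no candidate belongs to all winning committees, and
the hypothesis of (ii) never holds.
\end{proof}

This rule depends heavily on ties, and it may even omit a unanimously
approved candidate. We include it only to mark the limits of the
impossibility results that follow.

\section{Compatibility of axioms}
\label{sec:comp}

\subsection{Perfect representation}

The next theorem uses only condition (i), and only for pairs of
candidates.

\begin{theorem}
\label{th:cycle}
Let $k\ge3$ and $\mu\ge1$, and let $R$ satisfy condition (i) of strong
SMWOPI for all sets $G$ of size two. Then there is an election with $2k+1$
candidates and $n=3k\mu$ voters in which some committee provides PR, but
some winning committee of $R$ leaves at least $n/(3k)$ voters uncovered.
In particular, no rule satisfies PR and strong SMWOPI for committee size
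$k$.
\end{theorem}

\begin{proof}
The candidates are the residues modulo $2k+1$. In election $\mathcal{E}$,
each of the $2k+1$ ballots $\{j,j+1\}$ is cast by $\mu$ voters. A further
$(k-1)\mu$ voters approve of all candidates. Let $W\in R(\mathcal{E})$.

The committee $W$ has two members whose difference is not $\pm2$. Indeed,
if three residues differed pairwise by $\pm2$, they would be of the form
$a-2,a,a+2$, and $4\equiv\pm2$ is false modulo an odd number greater than
$3$. Since $2k+1$ is odd, we can name these two members $a$ and $b$ so
that $b-a\equiv d$ for an odd $d$ with $1\le d\le 2k-1$. The value
$d=2k-1\equiv-2$ is excluded. Rotating the names of the candidates, we may
therefore write $C=\{1,\ldots,2k+1\}$, $a=2$ and
$b\in\{3,5,\ldots,2k-1\}$.

Let $G=\{a,b\}$. The voters with ballot $\{2k+1,1\}$ approve of neither
member of $G$. Let all of them add $G$ to their ballots, and call the
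resulting election $\mathcal{E}'$. By (i), some $W'\in R(\mathcal{E}')$
contains $G$.

The committee $W_0=\{2,4,\ldots,2k\}$ provides PR for $\mathcal{E}'$.
Assign to candidate $2j$ the voters with ballots $\{2j-1,2j\}$ and
$\{2j,2j+1\}$. Then assign to candidate $2$ the $\mu$ voters who changed
their ballots, and to each of the other $k-1$ members $\mu$ of the voters
who approve of everyone.

Finally, $W_0$ is the only committee that intersects all the $2k$ ballots
$\{1,2\},\{2,3\},\ldots,\{2k,2k+1\}$. Each candidate lies in at most two
of them. So each member of such a committee must lie in exactly two, and
no ballot can contain two members. This excludes $1$, and then
successively includes $2$, excludes $3$, includes $4$, and so on. Since
$b\in W'\setminus W_0$, the committee $W'$ misses one of these ballots,
and leaves its $\mu=n/(3k)$ voters uncovered.
\end{proof}

We can now say exactly when PR is compatible with each strong axiom.

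\begin{theorem}
\label{th:threshold}
For a fixed committee size $k$, the following are equivalent:
(a)~some rule satisfies PR and strong SMWOPI; (b)~some rule satisfies PR
and strong SMWPI; (c)~$k\le2$.
\end{theorem}

\begin{proof}
By Theorems~\ref{th:two} and~\ref{th:cycle}, it remains to refute (b) for
$k\ge3$. For $k=3$ this is the theorem of \citet{sf}, and we pad their
election. Their twelve voters cast the ballots
\[
2\times\{c_1,c_4\},\ \ 2\times\{c_1,c_5\},\ \ 3\times\{c_2,c_4\},\ \
1\times\{c_2,c_5\},\ \ 2\times\{c_3,c_5\},\ \ 2\times\{c_3\}.
\]
Add a set $Y$ of $k-3$ candidates and, for each $y\in Y$, four voters with
ballot $\{y\}$. Then $n=4k$, and $\{c_1,c_2,c_3\}\cup Y$ provides PR. No
other committee does. Such a committee must contain $Y$ and $c_3$, and
$c_3$ must receive all four of its supporters. This leaves only three
supporters for $c_5$, so $c_5$ is excluded and $c_1$ and $c_2$ are needed.

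Now add $k$ voters with ballot $G=\{c_1,c_3\}\cup Y$, so that $n=5k$. The
committee $\{c_3,c_4,c_5\}\cup Y$ provides PR: assign three new voters to
$c_3$, one to each member of $Y$, and the voters with ballot $\{c_3,c_5\}$
to $c_5$. Again no other committee does, because $c_2$ has only four
supporters and must be excluded, so that $c_4$ and $c_5$ are needed in
addition to $c_3$ and $Y$. A rule that satisfies PR thus elects $G$ in the
first election and drops $c_1$ in the second.
\end{proof}

\subsection{EJR+}

Condition (i) alone does not conflict with EJR+, since a committee that
provides EJR+ still does so when its members gain approvals \citep{dp}.
The next theorem shows that condition (ii) does.

\begin{theorem}
\label{th:main}
There is an integer $K<10^{25}$ such that the following holds for every
committee size $k\ge K$. No rule satisfies both condition (ii) of strong
SMWOPI and EJR+ up to $\lfloor k/K\rfloor$ seats, even on elections with
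$n=k$ voters. In particular, no rule satisfies EJR+ and strong SMWOPI.
\end{theorem}

The plan is to build one profile $\mathcal{A}^*$ with many groups of
voters $I_f$, each of which approves of a set $G_f$. If a single group
$I_f$ withdraws its support from $G_f$, then it becomes entitled to other
candidates. These take up so many seats that the representation axiom can
only be met by electing all of $G_f$. Condition (ii) then forces every
$G_f$ to be elected in $\mathcal{A}^*$, and there is no room for all of
them.

In the end every voter and every candidate will be replaced by several
copies. It is convenient to record only the fraction of the copies of each
candidate that is elected. For $x:C\to[0,1]$ and $B\subseteq C$, we call
$x(B)=\sum_{c\in B}x(c)$ the {\em weight} of $B$. A candidate $c$ is {\em
saturated} if $x(c)=1$, and a set is saturated if all its members are.

\begin{definition}
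\label{def:adm}
Consider a profile with $K$ voters. A function $x:C\to[0,1]$ is {\em
admissible} if
\begin{enumerate}
\item[(A1)] $x(C)\le K+1$, and
\item[(A2)] for every unsaturated candidate $c$ and every non-empty
$S\subseteq N_c$, some $i\in S$ has $x(A_i)\ge|S|-1$.
\end{enumerate}
\end{definition}

We will use the following immediate consequence of (A2):
\begin{equation}
\label{eq:sat}
\text{if } \emptyset\ne S\subseteq N_c \text{ and }
x(A_i\setminus\{c\})\le|S|-2 \text{ for all } i\in S,
\text{ then } x(c)=1.
\end{equation}

The construction uses the same building block at two different scales. For
integers $P,g\ge2$, a {\em $(P,g)$-block} has the following candidates and
voters. The candidates form disjoint sets $H,D_1,\ldots,D_g$ with
$|H|=P+g-2$ and $|D_y|=P-1$ for each $y$. We call
$D=D_1\cup\cdots\cup D_g$ the {\em public part} of the block. There are
$gP$ voters, called {\em helpers}, divided into $g$ classes of size $P$.
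The helpers in class $y$ approve of $H\cup(D\setminus D_y)$. Thus the
block has $gP+P-2$ candidates, and each helper approves of $gP-1$ of them.

\begin{lemma}
\label{lem:block}
Suppose that a profile contains a $(P,g)$-block whose helpers approve of
no further candidates, and let $x$ be admissible.
\begin{enumerate}
\item[(a)] The set $H$ is saturated, and $x(H\cup D)\ge(g-1)P-1$.
\item[(b)] Suppose that there are $P$ voters outside the block, each of
whom approves of all of $D$ and has $x(A_i\setminus D)\le g-1$. Then all
candidates of the block are saturated.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each member of $H$ is approved by the $gP$ helpers, and each helper
approves of $gP-2$ other candidates. So $H$ is saturated by
(\ref{eq:sat}). If $D$ is also saturated, the bound is clear. Otherwise
some $d\in D_y$ is unsaturated. Applying (A2) to the $(g-1)P$ helpers
outside class $y$ gives a helper whose ballot has weight at least
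$(g-1)P-1$, and this ballot is contained in $H\cup D$.

(b) Let $d\in D_y$. Let $S$ consist of the helpers outside class $y$ and
the $P$ given voters, so that $S\subseteq N_d$ and $|S|=gP$. A helper has
$x(A_i\setminus\{d\})\le gP-2$. Each of the given voters has
\[
x(A_i\setminus\{d\})\le \big(g(P-1)-1\big)+(g-1)=gP-2 .
\]
So $d$ is saturated by (\ref{eq:sat}).
\end{proof}

In the situation of part (b), the block has $gP+P-2$ saturated candidates.
It therefore uses up the shares of its $gP$ helpers and of the $P$ outside
voters, except for two units.

{\bf The profiles}. Let $p=16$, let $q$ be the prime $521$, and put
\[
\begin{array}{ll}
g=2pq+4=16\,676, & s=pg(q-1)=138\,744\,320,\\[2pt]
r=q^3=141\,420\,761, & P^*=(r-1)s .
\end{array}
\]
Note that
\begin{equation}
\label{eq:count}
r>pq+s+3=138\,752\,659 .
\end{equation}
Let $F$ be the set of the $r$ polynomials of degree at most two over
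$\mathbb{Z}_q$. Two different members of $F$ agree on at most two of the
points $1,\ldots,p$. The profile $\mathcal{A}^*$ has the following voters,
candidates and approvals, and no others.

\begin{itemize}

\item
There is a {\em grid voter} $v(a,b)$ for each $a\in\{1,\ldots,p\}$ and
$b\in\mathbb{Z}_q$. For each $f\in F$ there is a candidate $c_f$, approved
by the $p$ grid voters $v(a,f(a))$.

\item
For each $f\in F$ and $a\in\{1,\ldots,p\}$ there is a separate
$(q-1,g)$-block $B_{f,a}$. Its public part is also approved by the $q-1$
grid voters $v(a,b)$ with $b\ne f(a)$. We write $I_f$ for the set of all
helpers of $B_{f,1},\ldots,B_{f,p}$, so that $|I_f|=s$.

\item
There is one $(P^*,s)$-block $B^*$, with public part $D^*$.

\item
For each $f\in F$, the voters in $I_f$ also approve of
$G_f=D^*\cup\{c_f\}$.

\end{itemize}

For $f\in F$, the profile $\mathcal{A}^f$ is obtained from $\mathcal{A}^*$
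by deleting $G_f$ from the ballots of the voters in $I_f$. All these
profiles have the same candidates and the same
\[
K=pq+rs+sP^*=pq+s+P^*+sP^*
\]
voters. Since $r,s<1.5\cdot10^8$, we have $K<10^{25}$. The block $B^*$ has
$sP^*+P^*-2$ candidates, and
\begin{equation}
\label{eq:rest}
K+1-(sP^*+P^*-2)=pq+s+3 .
\end{equation}
By (\ref{eq:count}) and (\ref{eq:rest}), there are more than $K+1$
candidates in total.

\begin{lemma}
\label{lem:forced}
For each $f\in F$, every admissible function for $\mathcal{A}^f$ saturates
$G_f$.
\end{lemma}

\begin{proof}
Let $x$ be admissible for $\mathcal{A}^f$. We proceed in three steps.

{\em The block $B^*$ is saturated.} The groups $I_{f'}$ with $f'\ne f$
contain $P^*$ voters in total, and all of them approve of $D^*$. Outside
$D^*$, such a voter approves of $g(q-1)-1$ candidates of her own block and
of $c_{f'}$. These are $g(q-1)\le s-1$ candidates. By
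Lemma~\ref{lem:block}(b), all candidates of $B^*$ are saturated, including
those of $D^*$. By (A1) and (\ref{eq:rest}), the candidates outside $B^*$
have total weight at most $pq+s+3$.

{\em The blocks $B_{f,1},\ldots,B_{f,p}$ are saturated.} Let $X$ be the
set of candidates that belong neither to $B^*$ nor to one of these $p$
blocks. In $\mathcal{A}^f$, the helpers of these blocks approve of no
further candidates. By Lemma~\ref{lem:block}(a), each of the blocks has
weight at least $(g-1)(q-1)-1=g(q-1)-q$. Together they have weight at
least $s-pq$, and hence
\[
x(X)\le(pq+s+3)-(s-pq)=2pq+3=g-1 .
\]
Fix $a$. Each of the $q-1$ voters $v(a,b)$ with $b\ne f(a)$ approves of
the public part of $B_{f,a}$, and the rest of her ballot lies in $X$. So
Lemma~\ref{lem:block}(b) shows that all $g(q-1)+q-3$ candidates of
$B_{f,a}$ are saturated. The $p$ blocks therefore have total weight
$s+pq-3p$, and
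\[
x(X)\le(pq+s+3)-(s+pq-3p)=3p+3=51 .
\]

{\em The candidate $c_f$ is saturated.} Let $T$ be the set of the $16$
voters $v(a,f(a))$. They all approve of $c_f$, and their ballots are
contained in $X$. Every other candidate in $X$ is approved by at most two
voters of $T$. For a candidate $c_{f'}$ this holds because $f$ and $f'$
agree on at most two points. For a candidate of a block $B_{f',a}$, the
only possible supporter in $T$ is $v(a,f(a))$. Consequently,
\[
\sum_{i\in T}x(A_i)\le 16\,x(c_f)+2\big(51-x(c_f)\big)\le116 .
\]
Suppose that $c_f$ is unsaturated, and order the voters of $T$ by
non-decreasing $x(A_i)$. Applying (A2) to the first $j$ of them shows that
the $j$-th has $x(A_i)\ge j-1$. The sum above is then at least
$0+1+\cdots+15=120$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:room}
No admissible function for $\mathcal{A}^*$ saturates all the sets $G_f$,
$f\in F$.
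\end{lemma}

\begin{proof}
Such a function saturates $D^*$ and the $r$ candidates $c_f$. By
Lemma~\ref{lem:block}(a) it also saturates the remaining candidates of
$B^*$. Its total weight is then at least $(sP^*+P^*-2)+r$, which exceeds
$K+1$ by (\ref{eq:count}) and (\ref{eq:rest}). This contradicts (A1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $k\ge K$, $\lambda=\lfloor k/K\rfloor$ and $\rho=k-\lambda K$. From
each of the profiles $\mathcal{A}$ above we build an election
$\mathcal{E}(\mathcal{A})$ with committee size $k$. Replace every voter
and every candidate by $\lambda$ copies, where a copy of voter $i$
approves of all copies of the candidates in $A_i$. Then add a set $Y$ of
$\rho$ new candidates, and $\rho$ voters with ballot $Y$. The election has
$n=k$ voters and more than $k$ candidates.

Let $W$ provide EJR+ up to $\lambda$ seats in $\mathcal{E}(\mathcal{A})$,
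and let $x_W(c)$ be the fraction of the copies of $c$ that belong to $W$.
We claim that $x_W$ is admissible for $\mathcal{A}$.

First, $|W\cap Y|\ge\rho-\lambda$. This is clear if $Y\subseteq W$.
Otherwise it follows by applying the axiom, with $\ell=\rho$, to a
candidate in $Y\setminus W$ and the $\rho$ added voters. So $W$ contains
at most $k-\rho+\lambda=\lambda(K+1)$ copies, which gives (A1).

Next, let $x_W(c)<1$, and let $S$ be a non-empty set of supporters of $c$
in $\mathcal{A}$. Some copy of $c$ is outside $W$, and the $\lambda|S|$
copies of the voters in $S$ approve of it. The axiom with
$\ell=\lambda|S|\le k$ gives a voter $i\in S$ with
$\lambda\,x_W(A_i)\ge\lambda|S|-\lambda$. This is (A2).

Suppose now that a rule $R$ has both properties in the statement. Fix
$f\in F$, and let $\widehat G_f$ be the set of all copies of members of
$G_f$. By the claim and Lemma~\ref{lem:forced}, every winning committee of
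$\mathcal{E}(\mathcal{A}^f)$ contains $\widehat G_f$. In particular
$|\widehat G_f|\le k$. In this election the copies of the voters in $I_f$
approve of no member of $\widehat G_f$. If they add $\widehat G_f$ to
their ballots one after another, we arrive at
$\mathcal{E}(\mathcal{A}^*)$. By condition (ii), every winning committee
of $\mathcal{E}(\mathcal{A}^*)$ contains $\widehat G_f$.

This holds for every $f\in F$. Hence, for any winning committee $W$ of
$\mathcal{E}(\mathcal{A}^*)$, the function $x_W$ is admissible for
$\mathcal{A}^*$ and saturates all the sets $G_f$. This contradicts
Lemma~\ref{lem:room}.
\end{proof}

Because the tolerated loss is linear in $k$, the theorem also rules out a
multiplicative relaxation. For $\alpha\ge1$, let {\em $\alpha$-EJR+} be
the axiom obtained from EJR+ by considering only the groups with
$|S|\ge\alpha\ell n/k$.

\begin{corollary}
Let $\alpha=1+1/K$, and let $k$ be a multiple of $K$. No rule satisfies
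$\alpha$-EJR+ and condition (ii) of strong SMWOPI for committee size $k$.
\end{corollary}

\begin{proof}
Let $n=k$, and let $W$ provide $\alpha$-EJR+. A non-empty set $S$ of
supporters of a candidate outside $W$ contains a voter who approves of at
least $\lfloor|S|/\alpha\rfloor$ members of $W$. Moreover,
$|S|-\lfloor|S|/\alpha\rfloor=\lceil|S|(1-1/\alpha)\rceil\le k/K$. So $W$
provides EJR+ up to $k/K$ seats, and Theorem~\ref{th:main} applies.
\end{proof}

Table~\ref{tab:compat} collects the results. The entry ``Str.'' indicates
that the representation axiom is compatible with the strong monotonicity
axiom, and ``Wk.'' that it is compatible with the weak one only. The
compatibility of PR with the weak axioms is due to \citet{sf}. They also
show that PAV satisfies strong SMWPI and weak SMWOPI, which gives the
positive entries for EJR+.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|} \hline
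 & {\bf SMWPI} & {\bf SMWOPI} \\ \hline
{\bf PR}, $k\le2$ & Str. (Thm.~\ref{th:two}) &
  Str. (Thm.~\ref{th:two}) \\ \hline
{\bf PR}, each $k\ge3$ & Wk. (Thm.~\ref{th:threshold}) &
  Wk. (Thm.~\ref{th:cycle}) \\ \hline
{\bf EJR+}, each $k\ge K$ & Str. (PAV) &
  Wk. (Thm.~\ref{th:main}) \\ \hline
{\bf EJR up to one seat} & Str. (Thm.~\ref{th:one}) &
  Str. (Thm.~\ref{th:one}) \\ \hline
\end{tabular}
\caption{\label{tab:compat}Compatibility of representation axioms with
support monotonicity}
\end{table}

\section{Related Work}

The closest work is that of \citet{sf}. Besides the results already
mentioned, they show that Approval Voting and Satisfaction Approval Voting
satisfy strong SMWOPI, and that the other rules in their study do not.
\citet{ls} discuss the axiom under the name of support monotonicity
without additional voters, and give counterexamples for further rules.
These counterexamples concern particular rules, whereas
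Theorems~\ref{th:cycle} and~\ref{th:main} apply to all rules.

\citet{dp} regard representation axioms as rules with ties, and
characterize EJR+ with the help of a monotonicity axiom: a winning
committee must remain winning when its members gain approvals. Their
argument that EJR+ has this property is the one that we used for condition
(i) in Theorem~\ref{th:one}. Their axiom does not restrict which other
committees may start to win. Condition (ii) does, and
Theorem~\ref{th:main} shows that this difference is decisive.

\citet{peters} proves that a weak form of proportionality is incompatible
with strategyproofness. His theorem is about rules without ties, and his
axiom neither implies nor is implied by strong SMWOPI \citep{sf}. More
recently, \citet{ps} have shown that PR is incompatible with consistency,
an axiom about merging electorates. In our results on SMWOPI the
electorate never changes.

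Two ingredients of the proof of Theorem~\ref{th:main} are known from other
contexts. Condition (A2) is a relaxed form of fractional EJR+, which is
studied by \citet{abs}. The use of polynomials of low degree to obtain
many sets with small intersections is the construction of \citet{rs}.

\section{Conclusions and future work}

We have shown that the conflict between representation and strong support
monotonicity does not depend on changes in the electorate. With a fixed
set of voters it arises for PR as soon as there are three seats. For large
committees it also arises for EJR+, even when a small constant fraction of
the committee size is allowed as an error. Since PAV satisfies EJR+ and
strong SMWPI, EJR+ separates the two strong axioms.

Several questions remain. The most important one is whether exact EJR is
compatible with strong SMWOPI. By Theorem~\ref{th:one}, an impossibility
for rules with ties could not survive the loss of even one seat, so it
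would need an argument unlike that of Theorem~\ref{th:main}. Secondly, our
constant $K$ is very large, and Theorem~\ref{th:main} says nothing about
committees of practical size. It would be interesting to find the smallest
$k$ for which EJR+ conflicts with strong SMWOPI, and the best
multiplicative approximation of EJR+ that avoids the conflict. Finally,
the sets $G$ in the proof of Theorem~\ref{th:main} are large, and we do
not know whether sets of bounded size suffice, as they do for PR.

\end{document}
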